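\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathsf L}
\newcommand{\CC}{\mathsf C}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\nn}{\mathbf n}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Exact Controllability by Distant Coils]{Global Exact Controllability of the 3D Inductionless MHD Equations by Distant Coils, with a Flat Piece of Wall or an Electrode Patch}
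\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study a viscous conducting fluid in a smooth bounded domain of $\R^3$ with no-slip insulating walls, in the inductionless approximation. The only control is an electric current in an arbitrarily small ball outside the container, at any distance from it. We assume that the wall bounding the exterior region in which the ball lies has a flat piece, however small. We prove that every velocity of finite energy can be steered exactly onto any uncontrolled Leray-Hopf trajectory, in any prescribed time, by a smooth current of arbitrarily small amplitude. The controlled flow can also be made arbitrarily close to any given velocity field in the time-integrated enstrophy norm. It is a Leray-Hopf solution, and it is strong for $\mathsf H^1_0$ data and strong targets. Without a flat piece, the same results hold if current may also be injected through an arbitrarily small patch of that wall. We impose no bound on the frequencies or on the injected current. The main tool is an interpolation inequality of H\"older type for the Lorentz forces that the coils can produce. For the damped Navier-Stokes-Voigt equations with exponent $r\le 5$, the same actuators approximate the state of every distributed control, whereas exact null controllability fails for $r<5$.
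\end{abstract}
\maketitle

\section{Introduction}
The mathematical theory of flow control usually treats the control as a body force that can be chosen freely, in the whole fluid or in an open part of it. The customary justification is that such forces can be produced electromagnetically in a conducting liquid (see \cite{We}). Sakthivel \cite{Sa} motivates in this way the distributed control with which he minimizes the enstrophy of $u-u_d$, for a given velocity $u_d$, in the damped Navier-Stokes-Voigt equations. A Lorentz force, however, is far from free. It is the product of two fields that solve elliptic equations in the fluid and whose sources lie outside. In this work, we ask what can be achieved with this force itself, and without regularizing the fluid equations. We consider the system
\begin{equation}\label{NSL}
\textrm{(NSL)}\left\{\begin{array}{ll}
u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p=J\times b,\quad \nabla\cdot u=0&\mbox{in }\Omega\times(0,T),\\[1mm]
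J=-\nabla\phi+\sigma(u\times b-a_t),\quad \nabla\cdot J=0&\mbox{in }\Omega\times(0,T),\\[1mm]
a=\Phi*j,\quad b=\curl a&\mbox{in }\R^3\times(0,T),\\[1mm]
u=0,\quad J\cdot\nn=g&\mbox{on }\partial\Omega\times(0,T).
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^3$ is a bounded connected open set with smooth boundary and outer normal $\nn$, and $\Phi(x)=1/(4\pi|x|)$. The unknowns are the velocity $u$, the pressure $p$, the current density $J$ in the fluid and the rescaled electric potential $\phi$. The constants $\nu>0$ and $\sigma\geq0$ measure viscosity and conductivity. The controls are a divergence free \emph{coil current} $j$, supported in a ball $D$ outside the container, and an \emph{electrode current} $g$ of mean zero, supported in a patch $\Gamma$ of the wall. This is the inductionless model of magnetohydrodynamics (MHD), which is standard for liquid metals and electrolytes \cite{Da}. The value $\sigma=0$ describes a weakly conducting fluid, in which only the injected current matters.

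\begin{assumption}\label{ass}
$D$ is an open ball whose closure lies in a component $\Omega_e$ of $\R^3\setminus\overline\Omega$, and $\Gamma$ is a non-empty relatively open subset of $\partial\Omega_e$. One of the following holds:
\begin{enumerate}
\item[(C)] (contactless case) $\sigma>0$, $\Gamma$ is contained in a plane, and $g=0$;
\item[(E)] (electrode case) $\sigma\ge0$, $\Gamma$ has any shape, and $g$ is a control.
\end{enumerate}
\end{assumption}

Let us recall the related literature. Enstrophy minimization with free distributed controls goes back to \cite{Ab}. Optimal control by currents and applied fields was studied for stationary MHD in \cite{HM,GK}, where existence and optimality conditions are obtained. For a free force in an open subset of the fluid, local exact controllability to trajectories of the Navier-Stokes equations was proved in \cite{Im,FGIP}. The corresponding global question, raised by J.-L. Lions, was answered for Navier slip conditions in \cite{CMS}. For no-slip walls, global results appear in the recent preprints \cite{P1,P2,HLZZ}. In particular, \cite{HLZZ} reaches any free Leray-Hopf trajectory with one scalar control, which is an interior force or a boundary velocity. In these controllability theorems the actuator is in mechanical contact with the fluid.

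Apart from this literature, we know of no exact controllability theorem for a viscous fluid driven by an actuator at a positive distance from it. Given $T>0$, $\varepsilon>0$, an initial velocity $u_0\in\HH$, an uncontrolled Leray-Hopf solution $\bar u$ and a desired velocity $u_d\in\LL^2(0,T;\VV)$, we study the problem
\[
\textrm{(ECP)}\left\{\begin{array}{l}
\text{find smooth controls with }\|j\|_{\LL^\infty}\le\varepsilon\text{ and a solution $u$ of \eqref{NSL} such that}\\[1mm]
u(0)=u_0,\qquad u(T)=\bar u(T),\qquad \displaystyle\int_0^T\|\curl(u(t)-u_d(t))\|_{\LL^2}^2\,dt\le\varepsilon.
\end{array}\right.
\]
The function spaces are defined in Section \ref{S2}. The last quantity is the state part of the cost functional in \cite{Sa}.

The main result of this paper is that, \emph{under Assumption \ref{ass}, problem (ECP) always has a solution} (Theorem \ref{main}). The controlled flow is a Leray-Hopf solution. It is strong, hence unique, when $u_0\in\VV$ and $\bar u$ is strong. Thus, within the model \eqref{NSL}, a liquid sealed in an insulating vessel with a flat spot can be led along any prescribed motion and then brought exactly to rest by a weak magnetic field generated far away. The currents oscillate rapidly, and we claim no bound on $j_t$, $g$ or $J\times b$ in terms of the data.

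The theorems quoted above do not apply here. The force in \eqref{NSL} is quadratic in the controls, so the system linearized around $\bar u$ contains no control at all. Moreover, the part of the force that does not depend on $u$ is real analytic in $\Omega$ at each instant, so it cannot be prescribed on any open set. The conclusion is also stronger than what a localized force can give, since such a force leaves the equations unchanged elsewhere and cannot track a general $u_d$.

The proof has three steps. First, short pulses produce a family of elementary forces. From the integrals of a field $w$ against these forces, we recover its moments against $Q(x)|x-y_0|^{-2n}$, for polynomials $Q$, with exponentially small relative error (Proposition \ref{mom}). Second, this estimate shows that the elementary forces span a dense subspace of $\HH$ (Theorem \ref{dense}), which brings the fluid close to $\bar u$. Density alone cannot give exact controllability. The third step is therefore quantitative: on analytic fields, the elementary forces observe a small ball of the fluid with error $e^{-N}$ at cost $e^{CN}$ (Theorem \ref{interp}). This rate allows an infinite sequence of pulse trains to remove the remaining error in finite time, with a current that stays smooth.

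Several ideas are borrowed. Products of harmonic exponentials go back to Calder\'on \cite{Ca}. The closest earlier result to Theorem \ref{dense} is the density of products of harmonic functions with partial data, due to Dos Santos Ferreira, Kenig, Sj\"ostrand and Uhlmann \cite{DKSU}. We use their two devices of treating a boundary correction as an exponentially small error and of continuing the sources into the domain; they attribute the latter to Alessandrini, Isozaki and Uhlmann. The moment estimate takes the place of their microlocal argument. The forces of case (C) are dual to the measurements of contactless inductive flow tomography, where radial moments of the velocity already appear for two applied fields (see \cite{SGG}). The final iteration is in the spirit of \cite{LR,ACU}, and spatial analyticity was used for observability in \cite{AEWZ}.

The paper is arranged as follows. Section \ref{S2} fixes the function spaces and states the results that we quote. Section \ref{S3} contains a perturbation lemma and the construction of the pulses. The moment estimate is proved in Section \ref{S4}, and approximate steering in Section \ref{S5}. Section \ref{S6} deals with observability, and Section \ref{S7} with exact controllability. In Section \ref{S8}, we return to the damped Navier-Stokes-Voigt equations.

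\section{Function spaces and classical inequalities}\label{S2}
\subsection{Divergence free function spaces}
We write
\[
\HH=\{v\in\LL^2(\Omega)^3:\nabla\cdot v=0,\ v\cdot\nn|_{\partial\Omega}=0\},\qquad \VV=\HH\cap\mathsf H^1_0(\Omega)^3 .
\]
The inner product and norm of $\LL^2(\Omega)$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|v\|_\VV=\|\nabla v\|=\|\curl v\|$. Elements of $\HH$ are extended by zero, and are then divergence free in $\R^3$. Let $\PP$ be the orthogonal projection onto $\HH$, $\A=-\PP\Delta$ the Stokes operator, $\B(u,v)=\PP(u\cdot\nabla)v$ and $\B(u)=\B(u,u)$ (see \cite{Te}). On a compact time interval $I$, we use
\[
\mathcal Z(I)=\CC(I;\VV)\cap\LL^2(I;D(\A))\cap\mathsf H^1(I;\HH),\qquad
\mathcal Y(I)=\CC(I;\VV)\cap\LL^2(I;\LL^\infty),
\]
with the sums of the norms. With a constant independent of $I$, we have
\begin{equation}\label{bil}
\|v\|_{\mathcal Y}\le C\|v\|_{\mathcal Z},\qquad \|\B(u,v)\|_{\LL^2(I;\HH)}\le\|u\|_{\mathcal Y}\|v\|_{\mathcal Y}.
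\end{equation}

A \emph{Leray-Hopf solution} of $u_t+\nu\A u+\B(u)=U$ is a weak solution in $\LL^2(0,T;\VV)$ that is weakly continuous in $\HH$ and satisfies the energy inequality from $s$ to every $t>s$, for $s=0$ and for almost every $s$. It is \emph{strong} if it belongs to $\mathcal Z$, and \emph{uncontrolled} if $U=0$.

Open balls are denoted by $\mathcal B(x,r)$. The space of vector polynomials on $\R^3$ of degree at most $N$ is $\mathcal P_N$. Once an origin is fixed, $|Q|_1$ is the sum of the absolute values of the coefficients of a polynomial $Q$.

\subsection{Some classical results}
\begin{lemma}[Intervals of Analyticity]\label{reg}
Let $\bar u$ be an uncontrolled Leray-Hopf solution and $\mathcal B\Subset\Omega$ a ball. Every open subinterval of $(0,T)$ contains an interval $[t_1,t_2]$, $0<t_2-t_1\le1$, such that for some $L\geq1$
\begin{equation}\label{ana}
\bar u\in\CC^\infty(\overline\Omega\times[t_1,t_2]),\qquad |\partial_x^\gamma\bar u|\le L^{|\gamma|+1}|\gamma|!\ \mbox{ on }\mathcal B\times[t_1,t_2]\mbox{ for all }\gamma.
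\end{equation}
\end{lemma}
\begin{proof}
By Leray's structure theorem \cite[Section 6]{Ga}, $\bar u$ is smooth up to the boundary on an open set of times of full measure. At those times it is analytic in $x\in\Omega$ by \cite{Ka}. A compact interval of such times is thus covered by the closed sets of times at which the bound holds with $L=1,2,\dots$. By Baire's theorem, one of these sets contains an interval.
\end{proof}

The adjoint of the Navier-Stokes system linearized at $\bar u$ is
\begin{equation}\label{adj}
-\varphi_t-\nu\Delta\varphi-(\nabla\varphi+\nabla\varphi^T)\bar u+\nabla\pi=0,\qquad\nabla\cdot\varphi=0,\qquad\varphi|_{\partial\Omega}=0.
\end{equation}
\begin{lemma}[Fern\'andez-Cara, Guerrero, Imanuvilov and Puel]\label{fgip}
Let $\bar u$ be a Navier-Stokes solution that is smooth on $\overline\Omega\times[t_1,t_2]$, where $t_2-t_1\le1$, and let $\omega\Subset\Omega$ be a ball. There is $C$ such that every solution of \eqref{adj} on an interval $[s,s+\tau]\subset[t_1,t_2]$, with final value in $\HH$, satisfies
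\[
\|\varphi(s)\|^2\le e^{C/\tau^8}\int_s^{s+\tau}\|\varphi(t)\|_{\LL^2(\omega)}^2\,dt.
\]
\end{lemma}
This is the Carleman inequality of \cite[Theorem 1]{FGIP} combined with the energy estimate. Its two large parameters can be fixed independently of $\tau\le1$, and the exponents in its weights are multiples of $(t-s)^{-4}(s+\tau-t)^{-4}$. Any other power of $\tau$ would serve us equally well.

\begin{lemma}\label{tools}
\begin{enumerate}
\item[(i)] Let $O\subset\R^3$ be open and connected, $\mathcal B\Subset O$ a ball and $E\subset O$ compact. There are $C$ and $\theta\in(0,1)$ such that $\sup_E|h|\le C(\sup_{\mathcal B}|h|)^\theta(\sup_O|h|)^{1-\theta}$ for every bounded harmonic function $h$ on $O$.
\item[(ii)] For every ball $\mathcal B$, there is $C$ such that $|Q|_1+\|Q\|\le e^{CN}\|Q\|_{\LL^2(\mathcal B)}$ for all $N\ge1$ and $Q\in\mathcal P_N$.
\item[(iii)] Let $\mathcal G$ be a set of vectors of norm at most $C$ in a Hilbert space, and $n\ge1$. Every point of the convex hull of $\mathcal G$ is within $Cn^{-1/2}$ of the mean of $n$ elements of $\mathcal G$, repetitions being allowed.
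\end{enumerate}
\end{lemma}
Part (i) follows from the three spheres inequality (see \cite{ARRV}). For (ii), expand $Q$ in products of Legendre polynomials on a cube inside $\mathcal B$. Part (iii) is Maurey's lemma \cite{Pi}: the mean of $n$ independent samples from the convex combination has variance at most $C^2/n$.

\section{Well-posedness of the control problem}\label{S3}
Assumption \ref{ass} is in force from now on.
\begin{definition}[Admissible Control]
An admissible control on $[s,s']$ is a pair $j\in\CC_c^\infty(D\times(s,s'))^3$, $g\in\CC_c^\infty(\Gamma\times(s,s'))$ with $\nabla\cdot j=0$ and $\int_{\partial\Omega}g(t)=0$ for all $t$. In case (C), we require $g=0$.
\end{definition}
Let $J_g$ be the gradient of a harmonic function in $\Omega$ with normal derivative $g$. The equations for the current in \eqref{NSL} say that $J=J_g+\sigma\PP(u\times b-a_t)$. With $\mathsf T_bv=\PP(v\times b)$, the system becomes
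\begin{equation}\label{abs}
u_t+\nu\A u+\B(u)=\sigma\mathsf T_b^2u+f,\qquad f:=\PP\big((J_g-\sigma\PP a_t)\times b\big).
\end{equation}
We call $f$ the \emph{driving force}; it depends only on the control. Leray-Hopf and strong solutions of \eqref{NSL} are defined through \eqref{abs}. The operator $\sigma\mathsf T_b^2$ is bounded and nonpositive on $\HH$. Hence the usual proof of weak-strong uniqueness \cite{Ga} applies to \eqref{abs}.

\subsection{Strong solutions near a given path}
Let $\widehat u\in\mathcal Z(I_0)$, and put
\[
\widehat f=\widehat u_t+\nu\A\widehat u+\B(\widehat u),\qquad \mathcal Lz=z_t+\nu\A z+\B(\widehat u,z)+\B(z,\widehat u).
\]
We have $\|\B(\widehat u,z)+\B(z,\widehat u)\|\le C\|\A\widehat u\|\|z\|_\VV$. Testing with $\A z$ and using Gronwall's inequality, we see that the initial value problem for $\mathcal L$ is uniquely solvable on each $I=[s,s']\subset I_0$, and that
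\begin{equation}\label{lin}
\|z\|_{\mathcal Z(I)}\le C\big(\|z(s)\|_\VV+\|\mathcal Lz\|_{\LL^2(I;\HH)}\big)
\end{equation}
with $C$ independent of $I$.

\begin{lemma}[Perturbation]\label{pert}
There are $c,C>0$, independent of $I\subset I_0$, with the following property. Given $v_0\in\VV$ and an admissible control on $I$, let $\mathcal Lz=f-\widehat f$ and $z(s)=v_0$. Suppose that $\epsilon_1=\|z\|_{\mathcal Y(I)}$ and $\epsilon_2=\|b\|^2_{\LL^4(I;\LL^\infty(\Omega))}$ are at most $c$. Then \eqref{abs} has a strong solution on $I$ with $u(s)=\widehat u(s)+v_0$, and
\[
\|u-\widehat u-z\|_{\mathcal Z(I)}\le C(\epsilon_1^2+\epsilon_2).
\]
\end{lemma}
\begin{proof}
The function $v=u-\widehat u-z$ must be a fixed point of
\[
v\mapsto\mathcal L^{-1}\big(-\B(z+v)+\sigma\mathsf T_b^2(\widehat u+z+v)\big),
\]
where $\mathcal L^{-1}$ is taken with zero initial value. Consider the ball of radius $\varrho$ in $\mathcal Z(I)$. By \eqref{bil} and \eqref{lin}, the map is bounded there by $C((\epsilon_1+\varrho)^2+\epsilon_2(1+\epsilon_1+\varrho))$, and its Lipschitz constant is at most $C(\epsilon_1+\epsilon_2+\varrho)$. It is a contraction of this ball if $\varrho$ is a large fixed multiple of $\epsilon_1^2+\epsilon_2$ and $c$ is small.
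\end{proof}

\subsection{Elementary forces and pulses}
In case (C), choose the axes so that $e_3$ is normal to $\Gamma$. Fix a nonnegative $\vartheta\in\CC_c^\infty(\Gamma)$ that equals $1$ on a non-empty open set $\Gamma_0\neq\partial\Omega$, and put $\Sigma=\partial\Omega\setminus\Gamma_0$. For a scalar function $\chi$, set
\[
b[\chi]=-\nabla\partial_3\chi,\qquad \mathcal D\chi=e_3\times\nabla\chi\ \mbox{ in case (C)},\qquad \mathcal D\chi=\nabla\chi\ \mbox{ in case (E)}.
\]
If $\chi$ is harmonic, then $b[\chi]=\curl(e_3\times\nabla\chi)$. For $\chi$ smooth near $\Sigma$, let $q[\chi]$ be harmonic in $\Omega$ with
\[
\partial_\nn q[\chi]=(1-\vartheta)\,\nn\cdot\mathcal D\chi-\frac{\vartheta}{\int_{\partial\Omega}\vartheta}\int_{\partial\Omega}(1-\vartheta)\,\nn\cdot\mathcal D\chi .
\]
These Neumann data have mean zero and involve $\nabla\chi$ only on $\Sigma$, so that
\begin{equation}\label{neu}
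\|\nabla q[\chi]\|\le C\sup_\Sigma|\nabla\chi|.
\end{equation}
Put $J[\chi]=\mathcal D\chi-\nabla q[\chi]$, and suppose for a moment that $\chi$ is harmonic near $\overline\Omega$. In case (C), the function $\nn\cdot\mathcal D\chi$ vanishes on $\Gamma$ and has mean zero, whence $J[\chi]=\PP(e_3\times\nabla\chi)$. This is the only use of flatness. In case (E), we have $J[\chi]=J_{g[\chi]}$, where $g[\chi]=\nn\cdot J[\chi]$ belongs to $\CC_c^\infty(\Gamma)$ and has mean zero. We define
\begin{equation}\label{force}
\mathcal F(\chi,\chi')=\left\{\begin{array}{ll}
\sigma\big(J[\chi]\times b[\chi']-J[\chi']\times b[\chi]\big)&\mbox{in case (C)},\\[1mm]
J[\chi]\times b[\chi']&\mbox{in case (E)}.
\end{array}\right.
\end{equation}
Let $D_0$ be the ball concentric with $D$ and of half its radius, and let $\Phi_y=\Phi(\cdot-y)$. The \emph{elementary forces} are
\[
\mathsf F_{y,y'}=\PP\mathcal F(\Phi_y,\Phi_{y'}),\qquad y,y'\in D_0.
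\]
They form a bounded subset of $\HH$.

\begin{lemma}[Pulses]\label{pulse}
Let $y,y'\in D_0$ and $c\in\R$, and let $I$ be an interval of length $h\le1$. There is an admissible control on $I$ such that $\int_If\,dt=c\,\mathsf F_{y,y'}$ and
\[
\sup_I\|f\|\le C|c|h^{-1},\quad \|j\|_{\LL^\infty}+\|b\|_{\LL^\infty}\le C|c|^{1/2},\quad \|(j,g)\|_{\CC^k}\le C_k|c|^{1/2}h^{-k-1}
\]
for all $k\geq0$. The constants do not depend on $y,y',c$ or $I$.
\end{lemma}
\begin{proof}
Let $\rho$ be a radial mollifier whose radius is a quarter of that of $D$, and let $j_y=e_3\times\nabla\rho(\cdot-y)$. This is a small circular coil. By the mean value property, $\Phi*j_y=e_3\times\nabla\Phi_y$ near $\overline\Omega$. Fix $\psi_1,\psi_2\in\CC_c^\infty(0,1)$ with $\int\psi_1\psi_2'=1$, and evaluate them at $(t-\min I)/h$. We take
\begin{align*}
&j=|c|^{1/2}\big(\sgn(c)\,\psi_1j_y+\psi_2j_{y'}\big),\quad g=0&&\mbox{in case (C)},\\
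&j=|c|^{1/2}\psi_1j_{y'},\quad g=\sgn(c)|c|^{1/2}h^{-1}\psi_2'\,g[\Phi_y]&&\mbox{in case (E)}.
\end{align*}
Insert these in \eqref{abs}. The value of $\int_If\,dt$ follows from $\int\psi_i\psi_i'=0$ and $\int\psi_1'\psi_2=-1$, and the bounds are immediate.
\end{proof}

\section{Moment estimates for Lorentz forces}\label{S4}
For $w\in\HH$, let $S_w=\supp w\cup\Sigma$. The bilinear form $\int w\cdot\mathcal F(\chi,\chi')\,dx$ makes sense whenever $\chi,\chi'$ are smooth near $S_w$. By \eqref{neu}, it is continuous with respect to their derivatives of order at most two on $S_w$. Thus
\[
M_w(y,y')=\int w\cdot\mathcal F(\Phi_y,\Phi_{y'})\,dx,\qquad y,y'\in\R^3\setminus S_w,
\]
is smooth, and harmonic in each variable. What the actuators see of $w$ is the seminorm
\[
[w]=\sup_{y,y'\in D_0}|M_w(y,y')|=\sup_{y,y'\in D_0}|(w,\mathsf F_{y,y'})|.
\]

Separating the terms of \eqref{force} that contain $q$, we write
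\begin{equation}\label{split}
\mathcal F(\chi,\chi')(x)=F(\partial_x,\partial_{x'})\big(\chi(x)\chi'(x')\big)\big|_{x'=x}+\mathcal R(\chi,\chi')(x).
\end{equation}
Here $F(\zeta,\zeta')=-\zeta_3'\,\zeta\times\zeta'$ in case (E), while in case (C)
\[
F(\zeta,\zeta')=-\sigma\big(\zeta_3'(e_3\times\zeta)\times\zeta'-\zeta_3(e_3\times\zeta')\times\zeta\big).
\]
By \eqref{neu}, the remainder satisfies
\begin{equation}\label{rem}
\Big|\int w\cdot\mathcal R(\chi,\chi')\,dx\Big|\le C\|w\|\Big(\sup_\Sigma|\nabla\chi|\sup_{\supp w}|\nabla^2\chi'|+\sup_\Sigma|\nabla\chi'|\sup_{\supp w}|\nabla^2\chi|\Big).
\end{equation}

\subsection{Inversion of the symbol}
For a polynomial $p(\zeta,\zeta')$ and $k\in\R^3\setminus\{0\}$, let $\langle p\rangle(k)$ be the mean value of $p$ over the circle
\[
\zeta=\tfrac12(\ii k+\eta),\qquad\zeta'=\tfrac12(\ii k-\eta),\qquad \eta\in\R^3,\quad\eta\perp k,\quad|\eta|=|k|.
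\]
We also regard $p$ as a polynomial in $(k,\eta)$. Complex coefficients are allowed.

\begin{lemma}\label{alg}
There are an integer $m\ge1$ and a homogeneous polynomial $\Xi:\mathbb C^6\to\mathbb C^3$ of degree $2m-1$ such that $\langle F\otimes\Xi\rangle=|k|^{2m}(|k|^2I-k\otimes k)$.
\end{lemma}
\begin{proof}
On the circle, $\zeta\times\zeta'=-\frac\ii2k\times\eta$ and $\zeta\cdot\zeta'=-\frac12|k|^2$. Substitution shows that $F$ is a nonzero constant multiple of
\[
G=(\ii k_3-\eta_3)\,k\times\eta\ \mbox{ in case (E)},\qquad G=(\eta_3^2-k_3^2)\eta-2\eta_3(|k|^2e_3-k_3k)\ \mbox{ in case (C)}.
\]
First let $|k|=1$, and put $\Pi=I-k\otimes k$. The functions $\langle Gp\rangle$, with $p$ a scalar polynomial, form a module $\mathcal M$ over the polynomials in $k$. We claim that $\Pi c\in\mathcal M$ for every constant vector $c$.

The vectors $V_1=e_3-k_3k$ and $V_2=k\times e_3$ are orthogonal and have length $s=(1-k_3^2)^{1/2}$. Moreover, $s^2\Pi=V_1\otimes V_1+V_2\otimes V_2$. By continuity, it suffices to compute for $s\ne0$. Write $f_i=V_i/s$ and $\eta=\cos\theta\,f_1+\sin\theta\,f_2$, so that $\eta_3=s\cos\theta$. Since $s^le^{\ii l\theta}=(\eta\cdot V_1+\ii\,\eta\cdot V_2)^l$, the functions $s^l\cos l\theta$ and $s^l\sin l\theta$ are polynomials in $(k,\eta)$.

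In case (E), we have
\[
G=\ii k_3\,k\times\eta-\tfrac12(1+\cos2\theta)V_2+\tfrac12\sin2\theta\,V_1.
\]
Therefore
\[
\langle G\rangle=-\tfrac12V_2,\qquad\langle G\,s^2\sin2\theta\rangle=\tfrac14s^2V_1,\qquad\langle G\,((k\times\eta)\cdot c)\rangle=\tfrac\ii2k_3\Pi c.
\]
So $s^4\Pi c$ and $k_3\Pi c$ belong to $\mathcal M$. The claim follows from $1=s^4+k_3^2(1+s^2)$.

In case (C), we have
\[
G=-\eta+\tfrac14s^2\big((\cos3\theta-\cos\theta)f_1+(\sin3\theta+5\sin\theta)f_2\big).
\]
With $R=\frac14(5V_2\otimes V_2-V_1\otimes V_1)$, this gives
\[
\langle G\,s^3\cos3\theta\rangle=\tfrac18s^4V_1,\qquad\langle G\,s^3\sin3\theta\rangle=\tfrac18s^4V_2,\qquad\langle G\,(\eta\cdot c)\rangle=-\tfrac12(\Pi-R)c.
\]
Since $R^3=\frac1{64}s^4(125V_2\otimes V_2-V_1\otimes V_1)$, we get $R^3c\in\mathcal M$. The claim follows from $\Pi=(\Pi-R)(I+R+R^2)+R^3$.

We now have a vector polynomial $\Xi_0(k,\eta)$ with $\langle F\otimes\Xi_0\rangle=\Pi$ for $|k|=1$. As $F$ is homogeneous of degree three and $\Pi$ is even, the odd part of $\Xi_0$ has the same property. We obtain $\Xi$ by multiplying its homogeneous components by powers of $|k|^2$, so that they have a common degree $2m-1$.
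\end{proof}

We apply this symbol to multipoles in place of exponentials. Let $\mathrm P_l$ be the Legendre polynomial and $\lambda$ the angle between $x$ and $x'$. The addition theorem for spherical harmonics reads
\begin{equation}\label{add}
Z_l(x,x'):=\frac{\mathrm P_l(\cos\lambda)}{|x|^{l+1}|x'|^{l+1}}=\sum_{i=-l}^lh_{li}(x)h_{li}(x'),
\end{equation}
where each $h_{li}$ is real, harmonic in $\R^3\setminus\{0\}$, homogeneous of degree $-l-1$, and bounded by $1$ on the unit sphere $S^2$.

\begin{lemma}\label{zon}
For each polynomial $p(\zeta,\zeta')$ there is a polynomial $\widetilde p$ with $\widetilde p(\ii k)=\langle p\rangle(k)$. For all $l\ge0$ and $x\ne0$,
\[
p(\partial_x,\partial_{x'})Z_l\big|_{x'=x}=\widetilde p(\partial)|x|^{-2l-2}.
\]
\end{lemma}
\begin{proof}
Let $h$ be holomorphic near a real point, and let $x,x'$ be real and close to that point. Put $X=(x+x')/2$ and $d=(x-x')/2$. Let $\mathcal Eh(x,x')$ be the mean of $h(X+\ii\xi)$ over the circle $\xi\perp d$, $|\xi|=|d|$. Averaging the Taylor series, we find
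\[
\mathcal Eh(x,x')=\sum_{n\ge0}\frac{(-1)^n}{4^n(n!)^2}\big(|d|^2\Delta-(d\cdot\nabla)^2\big)^nh(X).
\]
By Cauchy's estimates, this series converges for small complex $d$ and may be differentiated termwise. Only finitely many terms contribute to a given derivative at $d=0$. Hence $p(\partial_x,\partial_{x'})\mathcal Eh|_{x'=x}=\widetilde p(\partial)h$ for a polynomial $\widetilde p$ that does not depend on $h$.

For $h=e^{\ii k\cdot x}$, the series equals
\[
e^{\ii k\cdot X}\sum_{n\geq0}\frac{|k\times d|^{2n}}{4^n(n!)^2}=e^{\ii k\cdot X}\langle e^{\eta\cdot d}\rangle=\langle e^{\zeta\cdot x+\zeta'\cdot x'}\rangle .
\]
Thus $\widetilde p(\ii k)=\langle p\rangle(k)$. For $h=(x\cdot x)^{-l-1}$, we note that
\[
(X+\ii\xi)\cdot(X+\ii\xi)=|x||x'|(\cos\lambda+\ii\sin\lambda\cos\theta),
\]
where $\theta$ parametrizes the circle. Laplace's integral
\[
\mathrm P_l(\cos\lambda)=\frac1\pi\int_0^\pi(\cos\lambda+\ii\sin\lambda\cos\theta)^{-l-1}d\theta,\qquad0\le\lambda<\pi/2,
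\]
then gives $\mathcal Eh=Z_l$ near the diagonal.
\end{proof}

\subsection{The moment estimate}
\begin{proposition}\label{mom}
Take any point of $\R^3$ as the origin, and let $0<d_0<d_1\le\dist(0,\Sigma)$. There is $K\geq1$ with the following property. If $w\in\HH$ vanishes in $\mathcal B(0,d_0)$, $Q\in\mathcal P_N$, and $n\ge\max\{2N,K\}$ is an integer, then
\begin{equation}\label{momest}
\Big|\int w\cdot Q\,|x|^{-2n}dx\Big|\le K^{N+1}n^K|Q|_1\big(K^n\mathfrak m(w)+(d_0d_1)^{-n}\|w\|\big),
\end{equation}
where $\mathfrak m(w)=\sup\{|M_w(y,y')|:|y|,|y'|\le d_0/2\}$.
\end{proposition}
The trivial bound is of order $d_0^{-2n}\|w\|$. The last term in \eqref{momest} is exponentially smaller.
\begin{proof}
\emph{Step 1: derivatives of $|x|^{-2n}$.} Let $n\ge m+2$, $l=n-m-2$ and $|\gamma|\le n$. For $i\in\{1,2,3\}$, consider
\[
Y=\Xi_i(\partial_x,\partial_{x'})(\partial_x+\partial_{x'})^\gamma Z_l .
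\]
By Lemmas \ref{alg} and \ref{zon},
\[
F(\partial_x,\partial_{x'})Y\big|_{x'=x}=\partial^\gamma(-\Delta)^m(-e_i\Delta+\nabla\partial_i)|x|^{-2l-2}.
\]
The gradient is orthogonal to $w$. Since $\Delta|x|^{-2s}=2s(2s-1)|x|^{-2s-2}$, we obtain
\begin{equation}\label{m1}
\Big|\int w_i\,\partial^\gamma|x|^{-2n}dx\Big|\le\Big|\int w\cdot F(\partial_x,\partial_{x'})Y\big|_{x'=x}\,dx\Big|.
\end{equation}

By \eqref{add}, $Y$ is a linear combination of products $\chi(x)\chi'(x')$, where $\chi$ and $\chi'$ are derivatives of one of the functions in \eqref{add}, of total order $|\gamma|+2m-1$. The absolute values of the coefficients add up to at most $Cn2^{|\gamma|}$. Each factor is harmonic and homogeneous of some degree $-s$, with $|s-n|\le|\gamma|+m+1$ and $s+1\le3n$.

A harmonic function $h$ of degree $-s$ restricts to each great circle as a trigonometric polynomial of degree at most $s-1$. Bernstein's inequality therefore gives $\sup_{S^2}|\nabla h|\le2s\sup_{S^2}|h|$. Consequently
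\[
H:=\sup_{S^2}|\chi|\,\sup_{S^2}|\chi'|\le(6n)^{|\gamma|+2m-1}.
\]
We have $|x|\ge d_0$ on $\supp w$ and $|x|\ge d_1$ on $\Sigma$. So \eqref{rem} and homogeneity yield
\[
\Big|\int w\cdot\mathcal R(\chi,\chi')\,dx\Big|\le C^{|\gamma|+1}n^3H\,(d_0d_1)^{-n}\|w\|.
\]

Next, fix $\kappa\in\CC_c^\infty(\mathcal B(0,d_0/2))$ equal to $1$ near the origin, and put $\rho_\chi=-\Delta((1-\kappa)\chi)$. This function is supported in $\mathcal B(0,d_0/2)$, and $\|\rho_\chi\|_{\LL^1}\le C^n\sup_{S^2}|\chi|$. Since $\chi$ decays at infinity, $\chi=\Phi*\rho_\chi$ near $S_w$. Hence
\[
\Big|\int w\cdot\mathcal F(\chi,\chi')\,dx\Big|=\Big|\iint M_w(y,y')\rho_\chi(y)\rho_{\chi'}(y')\,dy\,dy'\Big|\le C^{2n}H\,\mathfrak m(w).
\]
Combining these bounds with \eqref{split} and \eqref{m1}, we find $K_0\ge1$ such that
\begin{equation}\label{m2}
\Big|\int w_i\,\partial^\gamma|x|^{-2n}dx\Big|\le(K_0n)^{|\gamma|+K_0}\big(K_0^n\mathfrak m(w)+(d_0d_1)^{-n}\|w\|\big).
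\end{equation}

\emph{Step 2: polynomial factors.} Let $n\ge\max\{2N,2m+4\}$, and put
\begin{gather*}
I(s,\alpha,\gamma)=\int w_i\,\partial^\gamma(x^\alpha|x|^{-2s})\,dx,\\
\mathfrak e=(1+d_0d_1)^N(K_0n)^{K_0}\big(K_0^n\mathfrak m(w)+(d_0d_1)^{-n}\|w\|\big).
\end{gather*}
We claim that, for integers $s$,
\[
|I(s,\alpha,\gamma)|\le(K_0+1)^{|\alpha|}(K_0n)^{|\gamma|}\mathfrak e\quad\mbox{if }\ |\alpha|+|\gamma|\le N,\ \ n-N+|\alpha|\le s\le n.
\]
For $\alpha=0$, this is \eqref{m2} with $s$ in place of $n$. For the induction on $|\alpha|$, we use the identity
\[
2(s-1)I(s,\alpha+e_l,\gamma)=\alpha_lI(s-1,\alpha-e_l,\gamma)-I(s-1,\alpha,\gamma+e_l),\qquad l=1,2,3.
\]
If the triple on the left is in the stated range, so are those on the right, and $2(s-1)\ge n\ge\alpha_l$. This proves the claim. Taking $s=n$ and $\gamma=0$, we obtain \eqref{momest}.
\end{proof}

\section{Approximate steering}\label{S5}
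\begin{theorem}[Density of the Elementary Forces]\label{dense}
Under Assumption \ref{ass}, the span of $\{\mathsf F_{y,y'}:y,y'\in D_0\}$ is dense in $\HH$.
\end{theorem}
\begin{proof}
Suppose that $w\in\HH\setminus\{0\}$ and $[w]=0$. Let $O$ be the component of $\R^3\setminus S_w$ that contains $\Omega_e$. Unique continuation in each variable gives $M_w=0$ on $O\times O$. We claim that
\begin{equation}\label{dist}
\dist(y,\Sigma)\le\dist(y,\supp w)\qquad\mbox{for all }y\in O.
\end{equation}

Otherwise, take as the origin a point of $O$ at which $d_0:=\dist(0,\supp w)$ is smaller than $d_1:=\dist(0,\Sigma)$. Then $\mathfrak m(w)=0$. For a vector polynomial $Q$, let $\mu_Q$ be the image of the measure $w\cdot Q\,dx$ under $x\mapsto|x|^{-2}$. It has compact support, and by \eqref{momest} its moments are $O(n^K(d_0d_1)^{-n})$. We argue as in the theorem on bounded moments \cite{Mi}. The Cauchy transform
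\[
\int\frac{d\mu_Q(t)}{z-t}=\sum_{n\ge0}z^{-n-1}\int t^n\,d\mu_Q(t)
\]
extends holomorphically to $|z|>(d_0d_1)^{-1}$. By the Stieltjes inversion formula, $\mu_Q$ vanishes on $((d_0d_1)^{-1},\infty)$. Thus the integral of $w\cdot Q$ over $\mathcal B(0,\sqrt{d_0d_1})$ is zero for every $Q$, and $w$ vanishes in this ball. This contradicts the definition of $d_0$, and \eqref{dist} follows.

Since $\partial O\subset S_w$, inequality \eqref{dist} implies $\partial O\subset\Sigma$. The connected set $\Omega_e\cup\Gamma_0\cup\Omega$ meets $O$ and does not meet $\Sigma$, so it is contained in $O$. Hence $w=0$, a contradiction.
\end{proof}

\begin{lemma}[Pulse Trains]\label{train}
Let $I=[s,s']$ and $U(t)=\sum_{i=1}^lc_i(t)\mathsf F_{y_i,y_i'}$ with $c_i\in\CC(I)$. For all large $n$, there is an admissible control on $I$ whose driving force $f_n$, current $j_n$ and field $b_n$ satisfy
\[
\sup_I\|f_n\|\le C,\qquad\sup_{t\in I}\Big\|\int_s^t(f_n-U)\Big\|\le\frac Cn,\qquad\|j_n\|_{\LL^\infty}+\|b_n\|_{\LL^\infty}\le\frac C{\sqrt n},
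\]
with $C$ independent of $n$.
\end{lemma}
\begin{proof}
Divide $I$ into $n$ equal cells, and each cell into $l$ equal parts. On the $i$-th part of a cell $I'$, use the pulse of Lemma \ref{pulse} with impulse $(\int_{I'}c_i)\mathsf F_{y_i,y_i'}$. The first and third bounds follow from that lemma. The second holds because $f_n-U$ is bounded and has integral zero on each cell.
\end{proof}

\begin{proposition}\label{steer}
Let $I=[s,s']$, $\widehat u\in\mathcal Z(I)$ and $\varepsilon>0$. There are an admissible control on $I$ with $\|j\|_{\LL^\infty}\le\varepsilon$ and a strong solution of \eqref{abs} with $u(s)=\widehat u(s)$ and $\|u-\widehat u\|_{\CC(I;\VV)}\le\varepsilon$.
\end{proposition}
\begin{proof}
We may take $s=0$. By Theorem \ref{dense}, there is $U$ as in Lemma \ref{train} arbitrarily close to $\widehat f$ in $\LL^2(I;\HH)$. Then $\mathcal L^{-1}(U-\widehat f)$ is as small as we wish in $\mathcal Y(I)$. By Lemma \ref{pert}, it remains to show that, for fixed $U$, $\mathcal L^{-1}(f_n-U)\to0$ in $\mathcal Y(I)$.

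Let $G_n(t)=\int_0^t(f_n-U)$. Lemma \ref{train} gives
\[
\|G_n(t)-G_n(t')\|\le C\min\{|t-t'|,n^{-1}\}\le Cn^{-1/10}|t-t'|^{9/10}.
\]
The solution of $\partial_tv_n+\nu\A v_n=f_n-U$ with $v_n(0)=0$ is
\[
v_n(t)=e^{-\nu t\A}G_n(t)+\nu\int_0^t\A e^{-\nu(t-t')\A}\big(G_n(t)-G_n(t')\big)\,dt'.
\]
Since $\|\A^\theta e^{-\nu t\A}\|\le Ct^{-\theta}$, we get $\sup_I\|\A^{4/5}v_n\|\le Cn^{-1/10}$. The embedding $D(\A^{4/5})\hookrightarrow\VV\cap\LL^\infty$ shows that $v_n\to0$ in $\mathcal Y(I)$. Finally,
\[
\mathcal L^{-1}(f_n-U)=v_n-\mathcal L^{-1}\big(\B(\widehat u,v_n)+\B(v_n,\widehat u)\big),
\]
and the right-hand side tends to zero in $\mathcal Y(I)$ by \eqref{bil} and \eqref{lin}.
\end{proof}

\section{Observability of the adjoint system}\label{S6}
\subsection{An interpolation inequality}
We now make Theorem \ref{dense} quantitative near one point of the fluid.
\begin{theorem}[Interpolation Inequality]\label{interp}
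Under Assumption \ref{ass}, there is a point $x_*\in\Omega$ with the following property. For every ball $\mathcal B=\mathcal B(x_*,\varrho)\Subset\Omega$, there are a ball $\omega\subset\mathcal B$ and a constant $C$ such that
\begin{equation}\label{ii}
\|w\|_{\LL^2(\omega)}^2\le C\|w\|\big(e^{CN}[w]+e^{-N/2}\|w\|+e^{N/2}E_N(w)\big)
\end{equation}
for all $w\in\HH$ and all integers $N\ge1$. Here $E_N(w)=\min_{Q\in\mathcal P_N}\|w-Q\|_{\LL^2(\mathcal B)}$.
\end{theorem}
\begin{proof}
\emph{Step 1: from the coils to the wall.} Choose a ball in $\Omega_e$, of radius $d_0$, whose closure meets $\overline\Omega$ in a single point of $\Gamma_0$. Take its center as the origin, and write the point of contact as $d_0\xi$ with $|\xi|=1$. Then $d_1=\dist(0,\Sigma)>d_0$, and Proposition \ref{mom} applies to every $w\in\HH$.

Let $O\Subset\Omega_e$ be a connected open set containing the closures of $D_0$ and $\mathcal B(0,d_0/2)$. We have $|M_w|\le C\|w\|$ on $O\times O$. Applying Lemma \ref{tools}(i) in each variable, we find $\theta\in(0,1)$ such that
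\begin{equation}\label{prop}
\mathfrak m(w)\le C[w]^\theta\|w\|^{1-\theta}.
\end{equation}

\emph{Step 2: a weight with an interior peak.} Fix $R>\sup_\Omega|x|$. On the shell $d_0\le|x|\le R$, which contains $\overline\Omega$, define the nonnegative functions
\[
\Theta(x)=(|x|^2-d_0^2)(R+\xi\cdot x),\qquad W_q(x)=\Theta(x)\,(d_0/|x|)^{2q},\quad q\in\mathbb N.
\]
On a sphere of radius $r>d_0$, the maximum of $W_q$ is attained only at $r\xi$. Furthermore,
\[
r\frac d{dr}\log W_q(r\xi)=\Big(\frac{2r^2}{r^2-d_0^2}+\frac r{R+r}\Big)-2q.
\]
The bracket decreases strictly from $+\infty$ for $r$ near $d_0$, and is bounded for $r$ away from $d_0$. So for large $q$, the function $W_q$ has a unique maximum point $x_*=r_q\xi$, and $r_q\to d_0$ as $q\to\infty$. In particular, $x_*\in\Omega$ for large $q$. Evaluating at $r^2=d_0^2(1+1/q)$, we get $W_q(x_*)\ge c/q$ with $c$ independent of $q$.

Let $K$ be the constant in \eqref{momest}. We now fix such a $q\ge\max\{8,K\}$, large enough that
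\[
c^{-1}q\,K^4|\Theta|_1\,(d_0/d_1)^q\le e^{-2},
\]
and we put $W=W_q/W_q(x_*)$. For $k\ge1$ and $Q\in\mathcal P_k$, apply \eqref{momest} to $\Theta^kQ\in\mathcal P_{4k}$ with $n=qk$. Since $|\Theta^kQ|_1\le|\Theta|_1^k|Q|_1$, the integral of $w\cdot QW^k$ is bounded by $C|Q|_1(e^{Ck}\mathfrak m(w)+e^{-k}\|w\|)$. By \eqref{prop} and Young's inequality, with a larger $C$,
\begin{equation}\label{peak}
\Big|\int_\Omega w\cdot Q\,W^kdx\Big|\le C|Q|_1\big(e^{Ck}[w]+e^{-k}\|w\|\big).
\end{equation}

\emph{Step 3: conclusion.} There is $\epsilon\in(0,1]$ such that $W\le e^{-\epsilon}$ on $\Omega\setminus\mathcal B$. Let $Q$ be the orthogonal projection of $w$ onto $\mathcal P_N$ in $\LL^2(\mathcal B)$. By Lemma \ref{tools}(ii), $|Q|_1+\|Q\|\le e^{C_0N}\|w\|$ for some $C_0\geq0$. Fix an integer $\ell\ge(C_0+1)/\epsilon$, and take $k=\ell N$. From \eqref{peak} and $0\le W\le1$, we obtain
\begin{align*}
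\int_{\mathcal B}|Q|^2W^k&=\int_\Omega w\cdot QW^k-\int_{\Omega\setminus\mathcal B}w\cdot QW^k+\int_{\mathcal B}(Q-w)\cdot QW^k\\
&\le C\|w\|\big(e^{CN}[w]+e^{-N}\|w\|+E_N(w)\big).
\end{align*}
Choose a ball $\omega\subset\mathcal B$ around $x_*$ on which $W^\ell\ge e^{-1/2}$. The left-hand side is then at least $e^{-N/2}\|Q\|_{\LL^2(\omega)}^2$. Since $\|w\|_{\LL^2(\omega)}^2\le2\|Q\|^2_{\LL^2(\omega)}+2\|w\|E_N(w)$, inequality \eqref{ii} follows.
\end{proof}

\subsection{Observability by the elementary forces}
Fix $R_0$ with $\mathcal B(x_*,2R_0)\Subset\Omega$. Until the end of Section \ref{S71}, $\bar u$ is an uncontrolled solution that satisfies \eqref{ana} on this ball and on an interval $[t_1,t_2]$ of length at most $1$. Constants may depend on $\bar u$, but not on $s$, $\tau$ or $N$.

Let $\varphi$ solve \eqref{adj} on $[s,s+2\tau]\subset[t_1,t_2]$ with $\varphi(s+2\tau)=\varphi_*\in\HH$. The energy estimate and the $\VV$ estimate for \eqref{adj} give
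\begin{equation}\label{en}
\sup_t\|\varphi(t)\|+\|\varphi\|_{\LL^2(s,s+2\tau;\VV)}+\tau^{1/2}\|\varphi_t\|_{\LL^2(s,s+3\tau/2;\HH)}\le C\|\varphi_*\|.
\end{equation}
In the next lemma, it is essential that the radius does not shrink with $\tau$.

\begin{lemma}\label{poly}
There are $\varrho\in(0,R_0)$ and $C$ such that, with $\mathcal B=\mathcal B(x_*,\varrho)$,
\[
\Big(\int_s^{s+\tau}E_N(\varphi(t))^2dt\Big)^{1/2}\le Ce^{-N}\|\varphi_*\|\qquad\mbox{for all integers }N\ge1/\tau.
\]
\end{lemma}
\begin{proof}
Note that $N\ge2$. The function $\varphi$ is smooth for $t<s+2\tau$. Its vorticity $v=\curl\varphi$ satisfies
\[
-v_t-\nu\Delta v=\curl G,\qquad-\Delta\varphi=\curl v,\qquad G=(\nabla\varphi+\nabla\varphi^T)\bar u.
\]
For $0\le i\le N$, define the cylinders
\[
\mathcal Q_i=\mathcal B\big(x_*,(2-i/N)R_0\big)\times\big(s,s+(2-i/N)\tau\big),
\]
and for integers $i$ put $X_i=\max_{|\gamma|=i}\|\nabla\partial^\gamma\varphi\|_{\LL^2(\mathcal Q_i)}$. Take a cutoff that equals $1$ on $\mathcal Q_{i+1/2}$ and vanishes near the top and the side of $\mathcal Q_i$. Its gradient is $O(N)$ and its time derivative is $O(N/\tau)=O(N^2)$. For $|\gamma|=i<N$, the parabolic and elliptic Caccioppoli inequalities therefore give
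\begin{align*}
\|\nabla\partial^\gamma v\|_{\LL^2(\mathcal Q_{i+1/2})}&\le CNX_i+C\|\partial^\gamma G\|_{\LL^2(\mathcal Q_i)},\\
\|\nabla^2\partial^\gamma\varphi\|_{\LL^2(\mathcal Q_{i+1})}&\le CNX_i+C\|\nabla\partial^\gamma v\|_{\LL^2(\mathcal Q_{i+1/2})}.
\end{align*}
We estimate $\partial^\gamma G$ by Leibniz' rule, using \eqref{ana} and $\binom il l!\le N^l$. This yields
\[
X_{i+1}\le C_0N\sum_{l=0}^i(LN)^lX_{i-l}.
\]
By induction, $X_i\le(K_1N)^iX_0$ with $K_1=2\max\{L,C_0\}$. By \eqref{en}, $X_0\le C\|\varphi_*\|$.

The embedding $\mathsf H^2\hookrightarrow\LL^\infty$ on $\mathcal B(x_*,R_0)$ shows that every spatial derivative of $\varphi$ of order $N-1$ has norm at most $C(K_1N)^NX_0$ in $\LL^2(s,s+\tau;\LL^\infty(\mathcal B(x_*,R_0)))$. Approximate $\varphi(t)$ on $\mathcal B$ by its Taylor polynomial of degree $N-2$ at $x_*$. The quantity to be estimated is then at most
\[
C(K_1N)^N\frac{(3\varrho)^{N-1}}{(N-1)!}X_0\le C\varrho^{-1}N(3eK_1\varrho)^NX_0.
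\]
It suffices to fix $\varrho<R_0$ with $3eK_1\varrho\le e^{-2}$.
\end{proof}

\begin{proposition}\label{obs}
There is $C_1\geq1$ such that, for every real $N\ge C_1\tau^{-8}$,
\[
\|\varphi(s)\|\le e^{C_1N}\sup_{s\le t\le s+\tau}[\varphi(t)]+e^{-3N}\|\varphi_*\|.
\]
\end{proposition}
\begin{proof}
Let $\|\varphi_*\|=1$, and denote the supremum by $\mathcal O$. Take $\mathcal B$ from Lemma \ref{poly}, and then $\omega$ from Theorem \ref{interp}. Lemma \ref{fgip}, \eqref{ii}, \eqref{en} and Lemma \ref{poly} give
\[
\|\varphi(s)\|^2\le Ce^{C/\tau^8}\big(e^{Cn}\mathcal O+e^{-n/2}\big)
\]
for every integer $n\ge1/\tau$. Choose $n=\lceil24N\rceil$. If $C_1$ is large, the factor in front of the bracket is at most $\frac12e^{n/4}$. By Young's inequality, $\|\varphi(s)\|^2\le e^{C'n}\mathcal O^2+e^{-n/4}$, with $C'$ independent of $C_1$. We take square roots and enlarge $C_1$.
\end{proof}

\section{Exact controllability to trajectories}\label{S7}
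\subsection{Local exact controllability}\label{S71}
We first show that one train of pulses divides the distance to $\bar u$ by $e^N$.
\begin{proposition}\label{step}
There is $C_2$ with the following property. Let $I=[s,s+3\tau]\subset[t_1,t_2]$, $N\ge C_2\tau^{-8}$ and $\|v_0\|_\VV\le\delta\le e^{-C_2N}$. Then there are an admissible control on $I$ and a strong solution of \eqref{abs} with $u(s)=\bar u(s)+v_0$ such that
\[
\|(u-\bar u)(s+3\tau)\|_\VV\le e^{-N}\delta,\qquad\|u-\bar u\|_{\mathcal Z(I)}\le e^{C_2N}\delta,
\]
and $\|(j,g)\|_{\CC^k}\le C(k)\,e^{C_2(k+1)N}\delta^{1/2}$ for all $k\geq0$.
\end{proposition}
\begin{proof}
We take $C_2\ge C_1$ and may assume $v_0\neq0$. Let $S(t,t')$ be the evolution operator of $\mathcal L$ on $\HH$, for $\widehat u=\bar u$. Then $\varphi(t)=S(s+2\tau,t)^*\varphi_*$ solves \eqref{adj}. The set
\[
\mathcal G=\{\pm S(s+2\tau,t)\mathsf F_{y,y'}:\ s\le t\le s+\tau,\ y,y'\in D_0\}
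\]
is bounded in $\HH$, uniformly in $s$ and $\tau$. Its support function at $\varphi_*$ is $\sup_{s\le t\le s+\tau}[\varphi(t)]$. Put $\Lambda=e^{C_1N}\|v_0\|$. By convex duality, the distance from $-S(s+2\tau,s)v_0$ to the convex hull of $\Lambda\mathcal G$ equals
\[
\sup_{\|\varphi_*\|\le1}\Big(-(v_0,\varphi(s))-\Lambda\sup_{s\le t\le s+\tau}[\varphi(t)]\Big).
\]
By Proposition \ref{obs}, this is at most $e^{-3N}\|v_0\|$.

Let $n=\lceil e^{2(C_1+3)N}\rceil$, so that $\Lambda n^{-1/2}\le Ce^{-3N}\delta$ and $n\ge2/\tau$. Lemma \ref{tools}(iii) provides times $s_1\le\dots\le s_n$ in $[s,s+\tau]$, elementary forces $\mathsf F_i$ and numbers $c_i=\pm\Lambda/n$ such that
\begin{equation}\label{imp}
\Big\|S(s+2\tau,s)v_0+\sum_{i=1}^nc_iS(s+2\tau,s_i)\mathsf F_i\Big\|\le Ce^{-3N}\delta.
\end{equation}
Put $h=n^{-3}$. The intervals $[s_i+(i-1)h,s_i+ih]$ have disjoint interiors and lie in $[s,s+3\tau/2]$. On the $i$-th of them we use the pulse with impulse $c_i\mathsf F_i$, and elsewhere we set the control to zero. The $\CC^k$ bounds follow from Lemma \ref{pulse}, as do the estimates
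\begin{equation}\label{size}
\|f\|_{\LL^2(I;\HH)}\le C\Lambda n\le e^{CN}\delta,\qquad\|b\|_{\LL^4(I;\LL^\infty)}^2\le C\Lambda n^{-2}\le Ce^{-3N}\delta.
\end{equation}

Let $\mathcal Lz=f$ and $z(s)=v_0$. Then
\[
(z(s+2\tau),\varphi_*)=(v_0,\varphi(s))+\int_s^{s+2\tau}(f,\varphi)\,dt.
\]
During the $i$-th pulse, \eqref{en} gives
\[
\|\varphi(t)-\varphi(s_i)\|\le C(nh/\tau)^{1/2}\|\varphi_*\|\le Cn^{-1/2}\|\varphi_*\|.
\]
Also, $\|f\|_{\LL^1(I;\HH)}\le C\Lambda$. So $z(s+2\tau)$ differs from the vector in \eqref{imp} by at most $C\Lambda n^{-1/2}$, and $\|z(s+2\tau)\|\le Ce^{-3N}\delta$. No force acts in the last third of $I$. By parabolic smoothing,
\[
\|z(s+3\tau)\|_\VV\le C\tau^{-1/2}e^{-3N}\delta\le Ce^{-2N}\delta.
\]

By \eqref{lin} and \eqref{size}, the norms of $z$ in $\mathcal Z(I)$ and $\mathcal Y(I)$ are at most $e^{CN}\delta$. None of the constants so far depends on $C_2$. If $C_2$ is large, Lemma \ref{pert} applies with $\widehat f=0$ and gives
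\[
\|u-\bar u-z\|_{\mathcal Z(I)}\le C(e^{2CN}\delta^2+e^{-3N}\delta)\le Ce^{-2N}\delta.
\]
Since $N\ge C_2$, the assertions follow after a last increase of $C_2$.
\end{proof}

\begin{theorem}[Local Exact Controllability]\label{local}
Let Assumption \ref{ass} hold, and let $\bar u$ satisfy \eqref{ana} as above. For every $\varepsilon>0$ there is $\delta>0$ such that, if $\|v_0\|_\VV\le\delta$, then there are an admissible control on $[t_1,t_2]$ and a strong solution of \eqref{abs} with
\[
u(t_1)=\bar u(t_1)+v_0,\qquad u(t_2)=\bar u(t_2),\qquad\|u-\bar u\|_{\mathcal Z([t_1,t_2])}+\|j\|_{\LL^\infty}\le\varepsilon.
\]
\end{theorem}
\begin{proof}
For $i\ge i_0$, put
\[
\tau_i=i^{-2},\qquad\delta_i=\exp(-i^{18}),\qquad N_i=(i+1)^{18}-i^{18}\sim18\,i^{17}.
\]
If $i_0$ is large, then $N_i\ge C_2\tau_i^{-8}$ and $\delta_i\le e^{-C_2N_i}$ for all $i\ge i_0$. Moreover, $t_\infty:=t_1+3\sum_{i\ge i_0}\tau_i<t_2$. Take $\delta=\delta_{i_0}$. Since $e^{-N_i}\delta_i=\delta_{i+1}$, we can apply Proposition \ref{step} on consecutive intervals of lengths $3\tau_i$, which fill $[t_1,t_\infty)$.

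On the $i$-th interval, the $\mathcal Z$ norm of $u-\bar u$ is at most $\exp(C_2N_i-i^{18})$. These numbers are summable. So $u\in\mathcal Z([t_1,t_\infty])$ and $u(t_\infty)=\bar u(t_\infty)$. On the same interval, the $\CC^k$ norm of the control is at most
\[
C(k)\exp\big(C_2(k+1)N_i-\tfrac12i^{18}\big),
\]
which tends to zero as $i\to\infty$ for each $k$. Hence the control, extended by zero for $t\ge t_\infty$, is smooth. All pulses are supported in fixed compact subsets of $D$ and $\Gamma$, so it is admissible. We set $u=\bar u$ on $[t_\infty,t_2]$. The last estimate of the theorem holds if $i_0$ is large enough.
\end{proof}

\subsection{Global exact controllability}
\begin{theorem}[Global Exact Controllability with Tracking]\label{main}
Let Assumption \ref{ass} hold. Let $T>0$, $\varepsilon>0$, $u_0\in\HH$ and $u_d\in\LL^2(0,T;\VV)$, and let $\bar u$ be any uncontrolled Leray-Hopf solution on $[0,T]$. Then there are an admissible control on $[0,T]$ and a Leray-Hopf solution $u$ of \eqref{NSL} such that
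\[
u(0)=u_0,\qquad u(T)=\bar u(T),\qquad\|u-u_d\|_{\LL^2(0,T;\VV)}\le\varepsilon,\qquad\|j\|_{\LL^\infty}\le\varepsilon.
\]
If $u_0\in\VV$ and $\bar u$ is strong, then $u$ can be taken strong. It is then the only Leray-Hopf solution with this control and initial value.
\end{theorem}
\begin{proof}
Let $\epsilon>0$ be small, and let $u^0$ be an uncontrolled Leray-Hopf solution starting from $u_0$. Choose $t_0\in[0,T/2)$ such that $u^0(t_0)\in\VV$ and $\|u^0-u_d\|_{\LL^2(0,t_0;\VV)}\le\epsilon$. If $u_0\in\VV$, take $t_0=0$.

By Lemma \ref{reg}, there is $[t_1,t_2]\subset(T/2,T)$ on which \eqref{ana} holds for the ball $\mathcal B(x_*,2R_0)$, and for which $\|\bar u-u_d\|_{\LL^2(t_1,T;\VV)}\le\epsilon$. Let $\delta$ be given by Theorem \ref{local} for this $\epsilon$.

Every element of $\VV$ is the initial value of a Stokes solution in $\mathcal Z$. Using cutoffs in time and a time reversal, we find a path in $\mathcal Z([t_0,t_1])$ from $u^0(t_0)$ to $\bar u(t_1)$. The space $\CC_c^\infty((t_0,t_1);D(\A))$ is dense in $\LL^2(t_0,t_1;\VV)$. Adding a suitable element of it, we obtain a path $\widehat u$ with the same endpoints and $\|\widehat u-u_d\|_{\LL^2(t_0,t_1;\VV)}\le\epsilon$.

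We now define $u$ in four stages. On $[0,t_0]$, we take $u=u^0$ with no control. On $[t_0,t_1]$, we follow $\widehat u$ by Proposition \ref{steer}, with accuracy $\min\{\epsilon,\delta\}$. On $[t_1,t_2]$, we apply Theorem \ref{local}. On $[t_2,T]$, we take $u=\bar u$ with no control. The resulting control is admissible, and
\[
\|j\|_{\LL^\infty}\le\epsilon,\qquad\|u-u_d\|_{\LL^2(0,T;\VV)}\le(3+2\sqrt T)\epsilon.
\]

The energy equality holds for $u$ on $[t_0,t_2]$. It also holds for $\bar u$ on $[t_1,t_2]$, so $\bar u$ satisfies the energy inequality starting from $t_2$. Hence $u$ is a Leray-Hopf solution. If $t_0=0$ and $\bar u$ is strong, every piece belongs to $\mathcal Z$, and uniqueness follows from weak-strong uniqueness. This completes the proof.
\end{proof}

\begin{remark}
The choice $\bar u=0$ gives global null controllability. The currents are smooth and are switched off before time $T$, so this is not an effect of magnetic braking by an unbounded field. In fact, the braking term $\sigma\mathsf T_b^2u$ is treated as an error throughout.
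\end{remark}
\begin{remark}
At each instant, at most two small coils are active. Their positions in $D_0$ change from pulse to pulse, and we do not claim that finitely many fixed coils suffice. The theorem concerns the inductionless model, which neglects the magnetic field of $J$, and it makes no assertion about the full MHD system. We have not been able to remove the flat piece of wall in the contactless case.
\end{remark}

\section{The damped Navier-Stokes-Voigt equations}\label{S8}
We finally return to the state equation of \cite{Sa} in the bounded domain $\Omega$,
\begin{equation}\label{voigt}
(I+\mu\A)u_t+\nu\A u+\B(u)+\alpha u+\beta\PP(|u|^{r-1}u)=U,\qquad u(0)=u_0\in\VV,
\end{equation}
where $\mu>0$ and $\alpha,\beta\ge0$. For $1\le r\le5$ and $U\in\LL^2(0,T;\HH)$, it has a unique solution $u_U\in\mathsf H^1(0,T;\VV)$ (see \cite[Section 3]{Sa}). We call a solution \emph{Lorentz driven} if $U=\sigma\mathsf T_b^2u+f$ for an admissible control.

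\begin{proposition}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $1\le r\le5$, then every state $u_U$ is a limit in $\CC([0,T];\VV)$ of Lorentz driven solutions with the same initial value and with $\|j\|_{\LL^\infty}\to0$. This applies in particular to the optimal states of \cite{Sa}.
\item[(ii)] If $1\le r<5$, then there is $u_0\in\VV$ such that $u_U(T)\ne0$ for all $T>0$ and all $U\in\LL^2(0,T;\HH)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Theorem \ref{dense}, Lemma \ref{train} and a diagonal choice give admissible controls with
\[
\sup_{t\le T}\Big\|\int_0^t(f_n-U)\Big\|+\|j_n\|_{\LL^\infty}+\|b_n\|_{\LL^\infty}\to0.
\]
The operator $I+\mu\A$ is an isomorphism from $\VV$ onto $\VV'$. Since $\VV\hookrightarrow\LL^6$ and $r\le5$, the remaining terms on the left of \eqref{voigt} are Lipschitz from bounded subsets of $\VV$ into $\VV'$. So \eqref{voigt} is an ordinary differential equation in $\VV$. Let $u_n$ be the Lorentz driven solutions. As long as $\|u_n-u_U\|_\VV\le1$, integration in time gives
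\[
\|(u_n-u_U)(t)\|_\VV\le o(1)+C\int_0^t\|u_n-u_U\|_\VV\,dt'.
\]
Gronwall's inequality and continuation prove (i).

(ii) The function $Y=(I+\mu\A)u$ satisfies
\[
Y_t+\frac\nu\mu Y=\Big(\frac\nu\mu-\alpha\Big)u-\B(u)-\beta\PP(|u|^{r-1}u)+U.
\]
The fields $(u\cdot\nabla)u$ and $|u|^{r-1}u$ are bounded in $\LL^p$ with $p=\min\{3/2,6/r\}>6/5$. By Sobolev embedding, the right-hand side belongs to $\LL^2(0,T;D(\A^\theta)')$ for some $\theta<1/2$ that depends only on $r$. If $u(T)=0$, it follows that $Y(0)\in D(\A^\theta)'$, that is, $u_0\in D(\A^{1-\theta})$. This is a proper subspace of $\VV$.
\end{proof}

\begin{remark}
In (i), the Lorentz forces converge to $U$ only after integration in time. They need not satisfy the box constraints of \cite{Sa}, and their $\LL^2$ norms need not converge. The obstruction in (ii) is the familiar absence of smoothing in pseudo-parabolic equations (compare \cite{CS}). It shows that Theorem \ref{main} depends on working with the unregularized equations.
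\end{remark}

\begin{thebibliography}{99}

\bibitem{Ab} F. Abergel and R. Temam, On some control problems in fluid mechanics, \emph{Theor. Comput. Fluid Dyn.}, {\bf1} (1990), 303--325.

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, \emph{NoDEA Nonlinear Differential Equations Appl.}, {\bf29} (2022), Paper No. 38.

\bibitem{ARRV} G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations, \emph{Inverse Problems}, {\bf25} (2009), 123004.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.}, {\bf16} (2014), 2433--2475.

\bibitem{Ca} A. P. Calder\'on, On an inverse boundary value problem, in \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Soc. Brasil. Mat., Rio de Janeiro, 1980, 65--73.

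\bibitem{CS} F. W. Chaves-Silva and D. A. Souza, On the controllability of some equations of Sobolev-Galpern type, \emph{J. Differential Equations}, {\bf268} (2020), 1633--1657.

\bibitem{CMS} J.-M. Coron, F. Marbach and F. Sueur, Small-time global exact controllability of the Navier-Stokes equation with Navier slip-with-friction boundary conditions, \emph{J. Eur. Math. Soc.}, {\bf22} (2020), 1625--1673.

\bibitem{Da} P. A. Davidson, \emph{An Introduction to Magnetohydrodynamics}, Cambridge University Press, 2001.

\bibitem{DKSU} D. Dos Santos Ferreira, C. E. Kenig, J. Sj\"ostrand and G. Uhlmann, On the linearized local Calder\'on problem, \emph{Math. Res. Lett.}, {\bf16} (2009), 955--970.

\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O. Yu. Imanuvilov and J.-P. Puel, Local exact controllability of the Navier-Stokes system, \emph{J. Math. Pures Appl.}, {\bf83} (2004), 1501--1542.

\bibitem{Ga} G. P. Galdi, An introduction to the Navier-Stokes initial-boundary value problem, in \emph{Fundamental Directions in Mathematical Fluid Mechanics}, Birkh\"auser, Basel, 2000, 1--70.

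\bibitem{GK} R. Griesse and K. Kunisch, Optimal control for a stationary MHD system in velocity-current formulation, \emph{SIAM J. Control Optim.}, {\bf45} (2006), 1822--1845.

\bibitem{HM} L. S. Hou and A. J. Meir, Boundary optimal control of MHD flows, \emph{Appl. Math. Optim.}, {\bf32} (1995), 143--162.

\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang and Y. Zhuo, Global controllability of the Navier-Stokes equations with a scalar control, preprint, arXiv:2612.48905.

\bibitem{Im} O. Yu. Imanuvilov, Remarks on exact controllability for the Navier-Stokes equations, \emph{ESAIM Control Optim. Calc. Var.}, {\bf6} (2001), 39--72.

\bibitem{Ka} C. Kahane, On the spatial analyticity of solutions of the Navier-Stokes equations, \emph{Arch. Rational Mech. Anal.}, {\bf35} (1969), 386--405.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations}, {\bf20} (1995), 335--356.

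\bibitem{Mi} J. G. Mikusi\'nski, Remarks on the moment problem and a theorem of Picone, \emph{Colloq. Math.}, {\bf2} (1951), 138--141.

\bibitem{Pi} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique, Exp. No. 5.

\bibitem{Sa} K. Sakthivel, Optimal control of the 3D damped Navier-Stokes-Voigt equations with control constraints, arXiv preprint, June 2022.

\bibitem{SGG} F. Stefani, T. Gundrum and G. Gerbeth, Contactless inductive flow tomography, \emph{Phys. Rev. E}, {\bf70} (2004), 056306.

\bibitem{Te} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}, North-Holland, Amsterdam, 1984.

\bibitem{We} T. Weier, G. Gerbeth, G. Mutschke, O. Lielausis and G. Lammers, Control of flow separation using electromagnetic forces, \emph{Flow Turbul. Combust.}, {\bf71} (2003), 5--17.

\bibitem{P1} \emph{Global controllability of the Navier-Stokes equations with no-slip walls}, preprint, arXiv:2612.21185.

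\bibitem{P2} \emph{Small time global controllability of Navier-Stokes equations}, preprint, arXiv:2612.24492.

\end{thebibliography}
\end{document}
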